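# Bias correction and exact minimax error for extreme quantiles in the log-generalized Weibull-tail model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two estimators of extreme quantiles are introduced for the log-generalized Weibull-tail model. Under the usual second-order condition, with any negative second-order parameter, the normalized error of the first one is of smaller order than the second-order function. At polynomially small levels, no rate can be attached to this statement. Over von Mises classes with a slowly changing envelope, the second estimator attains the exact asymptotic minimax error, constant included, without knowing the envelope. Both upper bounds hold simultaneously over an explicit range of extreme levels and allow for weak dependence. The lower bounds concern independent data.

**Keywords:** Extreme quantiles, Extended regular variation, Bias correction, Minimax estimation.

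**AMS 2000 subject classification:** 62G32, 62G20, 62C20.

## 1 Introduction

Let $X>0$ be a random variable with distribution function $F$, and let $Q(\beta):=\inf\{x;\ 1-F(x)\le\beta\}$. Given $n$ observations, we wish to estimate $Q(\beta)$ for $\beta\le c/n$, where $c>0$ is fixed. Throughout, $\ell:=\ln n$. De Valk [16] proposed to base the extrapolation on the extended regular variation of
$$V(y):=\ln Q(e^{-y}).$$
He introduced an estimator built on three order statistics. He proved its asymptotic normality around $Q(\beta)$ when the second-order term is $o(1/(y\sqrt{\ln y}))$, and suggested bias correction as a way to relax this restriction [16, Section 4]. Estimators based on many order statistics were then studied by de Valk and Cai [17] and by Albert, Dutfoy, Gardes and Girard [1]. According to [1, Section 3.3], their asymptotic standard deviations at the levels $n^{-\tau}$ differ only by a constant factor.

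All these estimators leave the second-order bias uncorrected, and we know of no minimax lower bound for this model. Bias corrections exist for the submodel of Weibull tails [6]. Lower bounds are available for Pareto-type tails [8, 11, 13] and for the Weibull tail-coefficient [2]. The present paper removes the bias for an unknown real index, and determines the best accuracy that can be guaranteed uniformly.

### 1.1 Tail model

Let $L_\theta(t):=\int_1^t s^{\theta-1}ds$ and $H_{\theta,\rho}(t):=\int_1^t s^{\theta-1}L_\rho(s)ds$. The second-order condition of [1], whose label we keep, is:

**(A2)** There are $\theta\in\mathbb R$, $\rho<0$, a positive function $a$ and an eventually positive or eventually negative function $\tilde A\to0$ such that, locally uniformly in $t>0$,
$$\lim_{y\to\infty}\frac1{\tilde A(y)}\left[\frac{V(ty)-V(y)}{a(y)}-L_\theta(t)\right]=H_{\theta,\rho}(t).$$

Uniform statements require a class of distributions. Fix $y_*>0$ and $T>0$. An *envelope* is a continuous non-increasing function $A:[y_*,\infty)\to(0,\infty)$ such that
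$$A(y)\to0\quad\text{and}\quad A(y-b\ln y)/A(y)\to1\ \text{ for every }b>0,\quad\text{as }y\to\infty.\tag{1}$$
The class $\mathcal F(A)$ consists of the distributions satisfying the following von Mises condition.

**(V)** On $[y_*,\infty)$, $V$ has a positive and locally absolutely continuous derivative. For some $\theta\in[-T,T]$, the function $\eta(y):=1+yV''(y)/V'(y)$ satisfies $|\eta-\theta|\le A$ almost everywhere.

Under **(V)** we take $a(y):=yV'(y)$. For the upper bounds, independence is replaced by:

**(D)** $X_i=Q(U_i)$, where the $U_i$ are standard uniform and, for some constant $K$,
$$\mathrm{Var}\Big(\sum_{i=1}^n\mathbb 1\{U_i\le p\}\Big)\le Knp\quad\text{for all }n\text{ and }p\in(0,1).$$

### 1.2 Properties and examples

Condition (1) holds for regularly varying functions tending to zero, including slowly varying ones. It also holds for $\exp(-y^\gamma)$, $0<\gamma<1$. Condition **(D)** holds with $K=1$ for independent data, and with $K=2m+1$ if the $U_i$ are $m$-dependent.

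Our benchmark is the main result of [1]. For independent data satisfying **(A2)** with $\theta\ne\rho$, [1, Corollary 1] gives a Gaussian limit for the error on $\ln Q(\beta_n)$, with standard deviation
$$v_n:=\sigma_n\,a[\ln(n/k)]\,H_{\theta,0}(d_n),\qquad \sigma_n:=\frac{\ln(n/k)}{\sqrt k},\qquad d_n:=\frac{\ln(1/\beta_n)}{\ln(n/k)}.$$
Here $k=k(n)$ is the number of order statistics used. The hypotheses of that corollary imply
$$\ln(n/k)\sim\ell,\qquad \ell\,|\tilde A(\ell)|=o(\sigma_n),\qquad \sigma_n\max(1,\ln d_n)\to0.\tag{2}$$
They therefore exclude $\rho>-1$. They also exclude the lognormal distribution, for which $\theta=1/2$ and $|\tilde A(y)|\asymp(\ln y)/y$.

Neither of our estimators needs these restrictions. Where (2) holds, the error $v_n$ is reduced to $o_{\mathbb P}(v_n/\ln n)$. This is proved under **(A2)** alone if $\liminf d_n>1$, and for all these levels if $F\in\mathcal F(A)$ with $A\sim|\tilde A|$.

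### 1.3 Outline

Section 2 defines the estimators. Section 3 states the upper bounds, the lower bounds and a necessary and sufficient condition for consistent extrapolation. Proofs are given in Section 4. The results are asymptotic, and no numerical study is attempted. Confidence bands are derived from the error bounds rather than from a Gaussian limit.

## 2 Inference

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics and let $\hat V(y):=\ln X_{n-\lfloor ne^{-y}\rfloor,n}$. Whenever a formula below is undefined, the estimator is given an arbitrary value.

**Bias-corrected estimator.** Fix $q>1$ and let $x_j:=\ell q^{-j}$ for $j=1,\dots,5$. Put $D_j:=\hat V(x_j)-\hat V(x_{j+1})$, $P_j:=\log_q(D_j/D_{j+1})$ and
$$\tilde\rho:=\log_q\left|\frac{P_1-P_2}{P_2-P_3}\right|,\qquad \tilde\theta:=P_1-\frac{P_1-P_2}{1-q^{-\tilde\rho}}.$$
With $\Delta_j(\vartheta):=L_\vartheta(q^{1-j})-L_\vartheta(q^{-j})$, let $(\tilde a,\tilde b)$ solve
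$$D_j=\tilde a\,\Delta_j(\tilde\theta)+\tilde b\,\Delta_j(\tilde\theta+\tilde\rho),\qquad j=1,2.\tag{3}$$
The estimator is
$$\tilde Q_n(\beta):=\exp\left[\hat V(x_1)+\tilde a\,L_{\tilde\theta}(t)+\tilde b\,L_{\tilde\theta+\tilde\rho}(t)\right],\qquad t:=\ln(1/\beta)/x_1.$$
Each $P_j$ is a version of de Valk's estimator [16, (4.3)], which adapts that of Pickands [14]. The passage to $\tilde\theta$ is Aitken's $\Delta^2$ process. Estimating $\rho$ from differences of index estimators is classical, see [9]. The five order statistics have polynomially large ranks, so sampling noise is negligible compared with $\tilde A(\ell)$.

**Adaptive estimator.** Let $j_0:=\lceil\ln\ell\rceil$, $J:=\lfloor\ell/2\rfloor$ and
$$y_j:=\ell e^{-j/\ell},\qquad k_j:=ne^{-y_j},\qquad Z_j:=\hat V(y_j),\qquad b_j:=j^2\ell/\sqrt{k_j}.$$
For $j_0\le j\le J$, define
$$\hat\theta_j:=\ell\ln\frac{Z_j-Z_{j+1}}{Z_{j+1}-Z_{j+2}},\qquad \hat a_j:=\frac{Z_{j+1}-Z_j}{L_{\hat\theta_j}(e^{-1/\ell})},\qquad \hat V_j(y):=Z_j+\hat a_jL_{\hat\theta_j}(y/y_j).$$
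The curve $\hat V_j$ passes through $(y_l,Z_l)$ for $l=j,j+1,j+2$. Let $\hat\jmath$ be the smallest $j\in[j_0,J-1]$ such that $|\hat\theta_j-\hat\theta_{j+1}|>b_j$, with $\hat\jmath:=J$ if there is none. Set
$$\hat Q_n(\beta):=\exp\hat V_{\hat\jmath}[\ln(1/\beta)],\qquad\hat\theta:=\hat\theta_{\hat\jmath}.$$
The stopping rule follows Lepski [12]; see [3, 4, 9] for such rules in tail estimation. It involves none of $A$, $T$, $y_*$, $K$ and $\beta$.

## 3 Main results

### 3.1 Quantile estimation: Second-order condition

**Theorem 1** *Assume **(A2)** and **(D)**, and let $M>0$. Let $\mathcal C_n$ be the set of $\beta\le c/n$ such that $|\tilde A(\ell)|\ln[\ln(1/\beta)/\ell]\le M$. Then $\tilde\theta-\theta=o_{\mathbb P}(|\tilde A(\ell)|)$ and*
$$\sup_{\beta\in\mathcal C_n}\frac{|\ln(\tilde Q_n(\beta)/Q(\beta))|}{a(\ell)\,|\tilde A(\ell)|\,\{1+H_{\theta,0}[\ln(1/\beta)/\ell]\}}\xrightarrow{\mathbb P}0.$$
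*For every $\varepsilon>0$, with probability tending to one, the band*
$$\tilde Q_n(\beta)\exp\left\{\pm\varepsilon|\tilde b|\,H_{\tilde\theta,0}[\ln(1/\beta)/x_1]\right\}$$
*contains $Q(\beta)$ for all $\beta\in\mathcal C_n$. Moreover, $|\tilde b|\asymp a(\ell)|\tilde A(\ell)|$ in probability.*

Any level satisfying (2) eventually belongs to $\mathcal C_n$, for a suitable $c$. If in addition $\liminf d_n>1$, the error is $o_{\mathbb P}(v_n/\ell)$. For the lognormal distribution and $\beta=n^{-\tau}$, $\tau>1$, the relative error is $o_{\mathbb P}(\ell^{-1/2}\ln\ell)$.

At polynomially small levels, nothing more can be deduced from **(A2)**, even if $\theta$, $\rho$, $a$ and $\tilde A$ are known.

**Theorem 2** *Consider independent observations. Let $V_0$ correspond to a distribution satisfying **(A2)**, and assume that $V_0$ is eventually continuously differentiable with $yV_0'(y)\sim a(y)$. Let $\beta_n\le c/n$ with $\ln(1/\beta_n)=O(\ell)$, and let $0<\varepsilon_n\to0$. For every sequence of estimators $Q_n^*$, there is a distribution satisfying **(A2)** with the same $\theta,\rho,a,\tilde A$ for which*
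$$\limsup_{n\to\infty}\mathbb P\left(|\ln(Q_n^*/Q(\beta_n))|\ge\varepsilon_na(\ell)|\tilde A(\ell)|\right)>0.$$

Theorem 2 also shows that [1, Corollary 1] needs a smoothness assumption when $d_n\to1$. Take $\theta=-1/2$, $\rho=-5/4$, $\beta_n=1/n$ and $k=\lfloor\ell^{9/4}\rfloor$. The hypotheses of that corollary hold, and $v_n\asymp a(\ell)\ell^{-17/8}\ln^2\ell$. This is incompatible with Theorem 2 for $\varepsilon_n=\ell^{-1/2}$. The proof in [1] treats the remainder in **(A2)** as a relative one when $t\to1$, which local uniformity does not provide. Condition **(V)** supplies the smoothness needed at such levels.

### 3.2 Quantile estimation: Exact minimax error

Given an envelope $A$, let $h_n$ be the solution, unique for $n$ large, of
$$ne^{-h_n}=\left[h_n/A(h_n)\right]^2.$$
Put $A_n:=A(h_n)$ and $m_n:=\ell-h_n=2\ln(h_n/A_n)$. By (1), $\ln A(y)=o(y)$. Hence $h_n\sim\ell$, $m_n=o(\ell)$ and, for $n$ large, $m_n\ge2\ln h_n$. With $d=d(\beta):=\ln(1/\beta)/h_n$, define for $F\in\mathcal F(A)$
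$$r_n(F,\beta):=a(h_n)\int_1^{d}t^{\theta-1}\int_1^t\frac{A(h_n)+A(h_ns)}{s}\,ds\,dt.\tag{4}$$
This quantity lies between $a(h_n)A_nH_{\theta,0}(d)$ and twice that value. Its first part reflects the uncertainty on $\theta$. Its second part reflects the unobserved variation of $\eta$ beyond $h_n$.

**Theorem 3** *Let $A$ be an envelope and assume **(D)**. Let $\kappa_n\to0$ and $\mathcal B_n:=\{\beta\le c/n;\ A_n\ln d(\beta)\le\kappa_n\}$. For every $\varepsilon>0$,*
$$\inf_{F\in\mathcal F(A)}\mathbb P_F\left(|\hat\theta-\theta|\le(1+\varepsilon)A_n\ \text{ and }\ \left|\ln\frac{\hat Q_n(\beta)}{Q(\beta)}\right|\le(1+\varepsilon)r_n(F,\beta)\ \ \forall\beta\in\mathcal B_n\right)\to1.$$
*The same holds if $\theta$ and $a(h_n)$ are replaced in (4) by $\hat\theta$ and $h_n\hat V_{\hat\jmath}'(h_n)$.*

When $A$ is known, the last assertion provides a confidence band that is asymptotically valid uniformly over $\mathcal F(A)$.

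The lower bound is local. It holds at every $F\in\mathcal F(A)$ satisfying:

**(M)** $|\theta|<T$ and $|\eta(y)-\eta(y')|\le A(y)-A(y')$ for all $y_*\le y\le y'$.

Examples are $\eta=\theta+\lambda A$ with $|\lambda|\le1$, which include the exact model $\lambda=0$. Let $\mathcal N_n(F)$ be the set of $G\in\mathcal F(A)$ whose function $V$ agrees with that of $F$ on $(0,h_n]$. Such a $G$ has the same $a(h_n)$ as $F$, and $|\theta_G-\theta|\le2A_n$. Consequently $r_n(G,\beta)/r_n(F,\beta)\to1$, uniformly over $G\in\mathcal N_n(F)$ and $\beta\in\mathcal B_n$.

**Theorem 4** *Consider independent observations. Let $F\in\mathcal F(A)$ satisfy **(M)**, and let $\beta_n\le c/n$ with $A_n\ln d(\beta_n)\to0$. Write $r_n:=r_n(F,\beta_n)$ and let $\varepsilon\in(0,1)$.*

*(i) Every sequence of estimators $Q_n^*$ satisfies*
$$\liminf_{n\to\infty}\sup_{G\in\mathcal N_n(F)}\mathbb P_G\left(|\ln(Q_n^*/Q_G(\beta_n))|\ge(1-\varepsilon)r_n\right)\ge1/2.$$
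*The same holds for estimators of $\theta_G$, with absolute error and with $A_n$ in place of $r_n$.*

*(ii) Suppose that $[Q_n^-,Q_n^+]$ covers $Q_G(\beta_n)$ with asymptotic probability at least $\zeta$, uniformly over $G\in\mathcal N_n(F)$. Then*
$$\liminf_{n\to\infty}\mathbb P_F\left(\ln(Q_n^+/Q_n^-)\ge2(1-\varepsilon)r_n\right)\ge2\zeta-1.$$

Thus $r_n$ is the exact minimax error. Neither ignorance of $A$ nor dependence of type **(D)** changes its constant. For the Pareto tail index, by contrast, adaptation changes the rate itself [4]. Theorem 1 does not contradict Theorem 4, since it concerns a fixed distribution.

### 3.3 Extrapolation range

Let $A$ be regularly varying with index $\rho<0$. Then $m_n\sim2(1-\rho)\ln\ell$, and $A(h_ns)/A_n\to s^\rho$ uniformly in $s\ge1$. Therefore
$$r_n(F,\beta)\sim a(\ell)A(\ell)\left[H_{\theta,0}(d)+H_{\theta,\rho}(d)\right].$$
Here $d\to\tau$ for $\beta=n^{-\tau}$, $\tau>1$. At the other end of the range,
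$$r_n(F,c/n)\sim4(1-\rho)^2a(\ell)A(\ell)\left(\frac{\ln\ell}{\ell}\right)^2.$$
If $A\sim|\tilde A|$ and (2) holds, then $m_n=O(\ln k)$, so that $H_{\theta,0}(d(\beta_n))=O(H_{\theta,0}(d_n))$. It follows that $r_n=o(v_n/\ell)$, including when $d_n\to1$.

The levels that can be estimated consistently can now be characterized. We leave aside $\theta<0$, for which the distribution is bounded.

**Corollary 1** *Consider independent observations. Let $A$ be a regularly varying envelope with index $\rho<0$, and let $F\in\mathcal F(A)$ satisfy **(M)** with $\theta\ge0$. Let $\beta_n\le c/n$ be arbitrary. There exist estimators such that $Q_n^*/Q_G(\beta_n)\to1$ in probability, uniformly over $G\in\mathcal N_n(F)$, if and only if*
$$\ell^\theta A(\ell)H_{\theta,0}(d(\beta_n))\to0.$$
*In that case, $\hat Q_n(\beta_n)$ is such an estimator.*

For $A(y)\asymp y^\rho$ and $\theta\ge0$, the three situations discussed in [1, Section 3.3] become:

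- For $\beta_n=c/n$, the condition is $\theta+\rho<2$. The conditions of [1] require $\rho\le-1$ and $\theta+\rho\le1$.
- For $\beta_n=n^{-\tau}$, $\tau>1$, it is $\theta+\rho<0$. The conditions of [1] require $\theta+\rho\le-1$.
- For $\beta_n=e^{-n}$, it is $\theta=0$ and $\rho<-2$. The conditions of [1] cannot be met.

## 4 Appendix: Proofs

### 4.1 Preliminary lemmas

Under **(D)**, $\hat V(y)=V(Y(y))$, where $Y(y):=-\ln U_{\lfloor ne^{-y}\rfloor+1,n}$. The first lemma is the only probabilistic input to the upper bounds.

**Lemma 1** *Under **(D)**, for $y>1$, $0<\delta\le1$ and $k:=ne^{-y}$, one has $\mathbb P(|Y(y)-y|>\delta)\le7K/(k\delta^2)$.*

The next result is due to Drees [7]; see [10, Theorem 2.3.3, Corollary 2.3.5 and Theorem 2.3.6].

**Lemma 2** *Under **(A2)**, $a$ and $|\tilde A|$ are regularly varying with indices $\theta$ and $\rho$. There exist $a_0\sim a$ and $A_0\sim\tilde A/\rho$ such that, for all $\varepsilon,\delta>0$ and all large enough $y$ and $ty$,*
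$$\left|\frac{V(ty)-V(y)}{a_0(y)}-L_\theta(t)-A_0(y)L_{\theta+\rho}(t)\right|\le\varepsilon|A_0(y)|\,t^{\theta+\rho}\max(t^\delta,t^{-\delta}).$$

When working with $\mathcal F(A)$, $n$ is taken large enough. The constants $C$ and the $o(1)$ terms are then deterministic and depend only on $A$, $T$, $y_*$, $c$ and $(\kappa_n)$. Write
$$w:=1/\ell,\qquad u_j:=\ln y_j=\ln\ell-jw,\qquad u^*:=\ln h_n,\qquad\nu_n:=8\ln(m_n)/\ell.$$
Let $j_1$ be the smallest $j\ge j_0$ such that $b_j<3A(y_{j+3})$, and let $j_2:=j_1+\lceil\ln m_n\rceil$.

**Lemma 3** *(i) For $j_0\le j\le J+2$, one has $\ln k_j\ge j/2$ and $b_{j+1}\le0.8\,b_j$. In particular, $wb_j\to0$ uniformly in these $j$.*

*(ii) One has $j_2\le J$, and $0<u^*-u_j\le\nu_n$ for $j_1\le j\le j_2$. Moreover, $A(y_{j_2+3})\sim A_n$ and $b_{j_1}/j_1+b_{j_2}=o(A_n)$.*

*(iii) Uniformly in $|\theta|\le T$ and $\beta\le c/n$, one has $\nu_n^2+\nu_nL_\theta(d)=o(H_{\theta,0}(d))$.*

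For $F\in\mathcal F(A)$, put $f(u):=V(e^u)$ and $\bar a:=a(\ell)$. Then $f'(u)=a(e^u)$ and $(\ln f')'(u)=\eta(e^u)$, so that
$$\bar a/C\le f'\le C\bar a\quad\text{on }[\ln\ell-1,\ln\ell+1].\tag{5}$$
The last lemma controls a model curve that nearly agrees with $f$ at three consecutive nodes.

**Lemma 4** *There is $c_0>0$ with the following property. Let $j_0\le i\le J$, $0\le\epsilon\le c_0/w$, and let $g'(u)=\alpha e^{\vartheta u}$ with $\alpha>0$. If $|g(u_l)-f(u_l)|\le\epsilon w^2\bar a$ for $l=i,i+1,i+2$, then*
$$|\vartheta-\theta|\le A(y_{i+2})+C\epsilon\qquad\text{and}\qquad|\ln(g'/f')(u_i)|\le Cw\,[A(y_{i+2})+\epsilon].$$

### 4.2 Proofs of main results

**Proof of Theorem 1** – Let $\alpha:=a_0(x_1)$ and $\gamma:=A_0(x_1)$. By Lemma 2, $\alpha\asymp a(\ell)$ and $|\gamma|\asymp|\tilde A(\ell)|$. Apply Lemma 1 with $\delta:=n^{-(1-1/q)/3}$. Since $ne^{-x_j}\ge n^{1-1/q}$ and $\delta=o(|\gamma|)$, we get $Y(x_j)/x_1=q^{1-j}+o_{\mathbb P}(|\gamma|)$. Lemma 2 then gives, for $j\le5$,
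$$\hat V(x_j)=V(x_1)+\alpha\left[L_\theta(q^{1-j})+\gamma L_{\theta+\rho}(q^{1-j})+o_{\mathbb P}(|\gamma|)\right].\tag{6}$$
Hence $D_j=\alpha[\Delta_j(\theta)+\gamma\Delta_j(\theta+\rho)+o_{\mathbb P}(|\gamma|)]$. As $\Delta_j(\vartheta)=\Delta_1(\vartheta)q^{(1-j)\vartheta}$ with $\Delta_1>0$, taking logarithms yields
$$P_j=\theta+\lambda\gamma q^{-j\rho}+o_{\mathbb P}(|\gamma|),\qquad\lambda:=\frac{(q^\rho-1)\Delta_1(\theta+\rho)}{\Delta_1(\theta)\ln q}\ne0.$$
It follows that $\tilde\rho\xrightarrow{\mathbb P}\rho$, and then that $\tilde\theta=\theta+o_{\mathbb P}(|\gamma|)$. We may therefore write
$$D_j=\alpha\Delta_j(\tilde\theta)+\alpha\gamma\Delta_j(\tilde\theta+\tilde\rho)+o_{\mathbb P}(\alpha|\gamma|).$$
The matrix of system (3) converges in probability to a matrix with determinant $\Delta_1(\theta)\Delta_1(\theta+\rho)q^{-\theta}(q^{-\rho}-1)\ne0$. Consequently,
$$\tilde a=\alpha+o_{\mathbb P}(\alpha|\gamma|),\qquad\tilde b=\alpha\gamma+o_{\mathbb P}(\alpha|\gamma|).\tag{7}$$

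Let $\beta\in\mathcal C_n$ and $t:=\ln(1/\beta)/x_1$. For $n$ large, $t\ge t_0:=(1+q)/2>1$. Also, $|\tilde\theta-\theta|\ln t=o_{\mathbb P}(1)$ uniformly in $\beta$. On $[t_0,\infty)$, the functions $1$, $t^\theta$, $L_\theta(t)$ and $L_{\theta+\rho}(t)$ are all $O(H_{\theta,0}(t))$. Since $\partial_\vartheta L_\vartheta(t)=H_{\vartheta,0}(t)$ increases with $\vartheta$,
$$|L_{\tilde\theta}(t)-L_\theta(t)|\le|\tilde\theta-\theta|\,t^{|\tilde\theta-\theta|}H_{\theta,0}(t)=o_{\mathbb P}(|\gamma|)H_{\theta,0}(t).$$
Similarly, on the event $\tilde\theta+\tilde\rho\le\theta$, whose probability tends to one,
$$|L_{\tilde\theta+\tilde\rho}(t)-L_{\theta+\rho}(t)|\le|\tilde\theta+\tilde\rho-\theta-\rho|\,H_{\theta,0}(t)=o_{\mathbb P}(1)H_{\theta,0}(t).$$
Combine these bounds with (6) for $j=1$, with (7), and with Lemma 2 for $y=x_1$ and $\delta=-\rho$. This gives
$$|\ln(\tilde Q_n(\beta)/Q(\beta))|=o_{\mathbb P}(\alpha|\gamma|)\,H_{\theta,0}(t),$$
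uniformly over $\mathcal C_n$. The error bound follows because $H_{\theta,0}(t)=O(1+H_{\theta,0}(t/q))$. The assertions on the band follow from (7) and from $H_{\tilde\theta,0}(t)/H_{\theta,0}(t)\xrightarrow{\mathbb P}1$, which also holds uniformly. ■

**Proof of Theorem 2** – We use the randomization argument for slow rates of convergence in [5, Chapter 7]. Put $z_n:=\ln(1/\beta_n)\asymp\ell$ and $e_n:=\varepsilon_na(\ell)|\tilde A(\ell)|$. Let $\chi_n$ be the continuous function that vanishes outside $[z_n-1,2z_n]$, equals one at $z_n$, and is affine on the two intervals in between. Choose $n_1<n_2<\dots$ such that the $\chi_{n_j}$ have disjoint supports. For $\omega\in\{0,1\}^{\mathbb N}$, let
$$V_\omega:=V_0+2\sum_j\omega_je_{n_j}\chi_{n_j}.$$
On $[z_n,2z_n]$, one has $2e_n/z_n=o(V_0')$. So, if $n_1$ is large, every $V_\omega$ is non-decreasing and defines a distribution. By regular variation, $V_\omega-V_0=o(a|\tilde A|)$. Hence $V_\omega$ satisfies **(A2)** with unchanged $\theta,\rho,a,\tilde A$.

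Let $n=n_j$, and let $\omega$ and $\omega'$ differ only in coordinate $j$. The two values of $\ln Q(\beta_n)$ differ by $2e_n$. Generate both samples from the same independent uniform variables. They coincide whenever all $U_i\ge e\beta_n$, an event of probability at least $(1-ec/n)^n\ge p:=e^{-ec}/2$ for $n$ large. On this event, one of the two errors is at least $e_n$.

Let $\pi_j(\omega)$ be the probability under $V_\omega$ of an error at least $e_{n_j}$ at sample size $n_j$. We have shown that $\pi_j(\omega)+\pi_j(\omega')\ge p$. If $\omega$ is a sequence of independent fair bits, then $\mathbb E\,\pi_j(\omega)\ge p/2$ for $j$ large. By Fatou's lemma, $\mathbb E\limsup_j\pi_j(\omega)\ge p/2$. Some $\omega$ therefore has the required property. ■

**Proof of Theorem 3** – Let $\Omega_n$ be the event that $|Y(y_j)-y_j|\le j/\sqrt{k_j}$ for all $j_0\le j\le J+2$. Lemmas 1 and 3(i) give $\mathbb P(\Omega_n^c)\le7K\sum_{j\ge j_0}j^{-2}\to0$. The rest of the proof is deterministic and takes place on $\Omega_n$.

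*Step 1: the rule does not stop too early.* Since $y_j$ and $Y(y_j)$ exceed $\ell/2$, one has $|\ln Y(y_j)-u_j|\le2w^2b_j/j$. By (5),
$$|Z_j-f(u_j)|\le Cw^2\bar a\,b_j/j,\qquad j_0\le j\le J+2.\tag{8}$$
As $wb_j\to0$, it follows that $w\bar a/C\le Z_j-Z_{j+1}\le Cw\bar a$ for $j\le J+1$. All the estimators are thus well defined. Lemma 4 applied to $u\mapsto\hat V_j(e^u)$ gives
$$|\hat\theta_j-\theta|\le A(y_{j+2})+Cb_j/j,\qquad j_0\le j\le J.$$
For $j_0\le j<j_1$, we deduce that
$$|\hat\theta_j-\hat\theta_{j+1}|\le2A(y_{j+3})+Cb_j/j\le(2/3+C/j_0)b_j\le b_j.$$
Hence $\hat\jmath\ge j_1$.

*Step 2: stopping late does no harm.* Let $g(u):=\hat V_{\hat\jmath}(e^u)$ and $i:=\min(\hat\jmath,j_2)$. We claim that
$$|g(u_l)-f(u_l)|=o(A_n)\,w^2\bar a,\qquad l=i,i+1,i+2.\tag{9}$$
If $\hat\jmath\le j_2$, then $g(u_l)=Z_l$ at these nodes, and (9) follows from (8) and Lemma 3(ii).

Suppose that $\hat\jmath>j_2$, and let $j_2\le l\le\hat\jmath$. The stopping rule and Lemma 3(i) give
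$$|\hat\theta_l-\hat\theta|\le\sum_{l\le p<\hat\jmath}b_p\le5b_l.$$
Put $E_l:=Z_l-Z_{l+1}$ and $G_l:=g(u_l)-g(u_{l+1})$. Then $\ln(E_l/E_{l+1})=w\hat\theta_l$, $\ln(G_l/G_{l+1})=w\hat\theta$ and $G_{\hat\jmath}=E_{\hat\jmath}$. Summing, we obtain $|\ln(G_l/E_l)|\le25wb_l=o(1)$, whence $|G_l-E_l|\le Cw^2\bar a\,b_l$. Since $g(u_{\hat\jmath})=Z_{\hat\jmath}$, a further summation gives $|g(u_l)-Z_l|\le Cw^2\bar a\,b_l$. Moreover, $g(u_{\hat\jmath+1})=Z_{\hat\jmath+1}$. Claim (9) now follows from (8) and Lemma 3(ii).

*Step 3: extrapolation.* Let $\psi:=\ln(g'/f')$. By (9), Lemma 4 and Lemma 3(ii),
$$|\hat\theta-\theta|\le(1+o(1))A_n,\qquad|\psi(u_i)|\le CwA_n.$$
This proves the bound on $\hat\theta$. Since $\psi'(u)=\hat\theta-\eta(e^u)$,
$$|\psi'(u)|\le(1+o(1))A_n+A(e^u)\quad\text{for almost all }u\ge u_i.$$
Recall that $0<u^*-u_i\le\nu_n$ and $w\le\nu_n$. Thus $|\psi|\le C\nu_nA_n$ on $[u_i,u^*]$ and, by (5) and (9),
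$$|g(u^*)-f(u^*)|\le C\nu_n^2A_na(h_n).$$
Define $R_n(s):=\int_0^s[A_n+A(h_ne^v)]dv\le2A_ns$, so that
$$r_n(F,\beta)=a(h_n)\int_0^{\ln d}e^{\theta s}R_n(s)\,ds.$$
For $\beta\in\mathcal B_n$ and $0\le s\le\ln d$, one has $A_ns\le\kappa_n$. Therefore
$$|\psi(u^*+s)|\le C\nu_nA_n+(1+o(1))R_n(s)=o(1),\qquad f'(u^*+s)=(1+o(1))a(h_n)e^{\theta s}.$$
Integrating $g'-f'=f'(e^\psi-1)$ from $u^*$ to $u^*+\ln d$ leads to
$$\left|\ln\frac{\hat Q_n(\beta)}{Q(\beta)}\right|\le(1+o(1))\,r_n(F,\beta)+Ca(h_n)A_n\left[\nu_n^2+\nu_nL_\theta(d)\right].$$
By Lemma 3(iii), the last term is $o(r_n(F,\beta))$.

Finally, $h_n\hat V'_{\hat\jmath}(h_n)=a(h_n)e^{\psi(u^*)}\sim a(h_n)$ and $|\hat\theta-\theta|\ln d\le2\kappa_n$. The plug-in version of $r_n$ is thus uniformly equivalent to $r_n$. ■

**Proof of Theorem 4** – The proof uses Le Cam's two-point method, see [15, Chapter 2].

*Step 1: two alternatives.* Let $t_n:=h_n+\ln m_n$. By (1), $A(t_n)\sim A_n$. Put $\theta_\pm:=\eta(t_n)\pm A(t_n)$. Let $V_\pm$ agree with $V$ on $(0,t_n]$, and continue it with a continuous derivative in such a way that
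$$\eta_\pm(y)=\theta_\pm\pm A(y),\qquad y>t_n.$$
For $y_*\le y\le t_n$, **(M)** gives
$$|\eta(y)-\theta_\pm|\le|\eta(y)-\eta(t_n)|+A(t_n)\le A(y).$$
Since $\theta_\pm\to\theta\in(-T,T)$, the corresponding distributions $F_\pm$ belong to $\mathcal N_n(F)$. Condition **(M)** also gives $|\eta_\pm-\eta|\le2A_n$ beyond $t_n$.

*Step 2: separation.* First, $\theta_+-\theta_-\sim2A_n$. Let $f_\pm(u):=V_\pm(e^u)$. Beyond $t_n$, one has $\eta_+-\eta_-=2[A(t_n)+A]$, and $\ln(t_n/h_n)\le\nu_n$. Hence $f_+'\ge f_-'$ and, for $s\ge0$,
$$\ln(f_+'/f_-')(u^*+s)\ge(2-o(1))R_n(s)-4\nu_nA_n.$$
For $0\le s\le\ln d(\beta_n)$, one also has $f_-'(u^*+s)=(1+o(1))a(h_n)e^{\theta s}$. Integrating the inequality $f_+'-f_-'\ge f_-'\ln(f_+'/f_-')$ and using Lemma 3(iii) yields
$$(V_+-V_-)[\ln(1/\beta_n)]\ge(2-o(1))\,r_n.\tag{10}$$

*Step 3: indistinguishability.* Put $\xi:=A_n/h_n=e^{-m_n/2}$ and $z:=y-t_n$. For $0\le z\le3m_n$,
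$$|\ln(V_\pm'/V')(y)|\le2\xi z,\qquad|(\ln V')'(y)|+|(\ln V_\pm')'(y)|\le C/\ell.$$
Since $m_n=o(\ell)$, the three derivatives are uniformly equivalent to $V'(t_n)$ on this range. Moreover, $|V_\pm(y)-V(y)|\le CV'(t_n)\xi z^2$.

For $0\le z\le2m_n$, there is therefore $y_\pm\in[t_n,t_n+3m_n]$ such that $V_\pm(y_\pm)=V(y)$, and $|y_\pm-y|\le C\xi z^2$. At the point $V(y)$, the density of $\ln X$ is $e^{-y}/V'(y)$ under $F$, and $e^{-y_\pm}/V_\pm'(y_\pm)$ under $F_\pm$. The logarithm of their ratio is at most $C\xi(z+z^2)$ in absolute value. This bound is uniformly $o(1)$ because $\xi m_n^2\to0$.

The laws of $\ln X$ coincide up to $V(t_n)$, and each gives mass $O(e^{-t_n-2m_n})$ to the values above $V(t_n+2m_n)$. The squared Hellinger distance thus satisfies
$$n\,\mathrm{Hel}^2(F_\pm,F)\le Cne^{-t_n}\left[\xi^2\int_0^\infty(z+z^2)^2e^{-z}dz+e^{-2m_n}\right]\le\frac C{m_n}\to0,$$
where we used $ne^{-t_n}=e^{m_n}/m_n$. Consequently, the total variation distance between $F_\pm^{\otimes n}$ and $F^{\otimes n}$ tends to zero.

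*Step 4: conclusion.* By (10), for $n$ large, no number is within $(1-\varepsilon)r_n$ of both values of $\ln Q(\beta_n)$. The two error probabilities therefore add up to at least $1-o(1)$. The same reasoning applies to $\theta_\pm$, which proves (i).

In (ii), the interval contains each of the two quantiles with $\mathbb P_F$-probability at least $\zeta-o(1)$. It contains both with probability at least $2\zeta-1-o(1)$, and (10) applies. ■

**Proof of Corollary 1** – Since $\int^\infty A(y)\,dy/y<\infty$, one has $a(y)\asymp y^\theta$. Hence $r_n(F,\beta)\asymp\ell^\theta A(\ell)H_{\theta,0}(d)$. For $\theta\ge0$, this is at least $A_n\ln^2(d)/C$. A bounded $r_n(F,\beta_n)$ therefore forces $A_n\ln d(\beta_n)\to0$, and sufficiency follows from Theorem 3.

Conversely, suppose that $r_n(F,\beta_n)\ge\delta>0$ along a subsequence. By continuity and monotonicity, choose $\beta_n'\in[\beta_n,c/n]$ such that
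$$r_n(F,\beta_n')=\max\{\delta,\,r_n(F,c/n)\}.$$
Either $\beta_n'=c/n$ or $r_n(F,\beta'_n)=\delta$. In both cases $A_n\ln d(\beta_n')\to0$, so (10) holds at $\beta_n'$. As $V_+-V_-$ is non-decreasing, the two values of $\ln Q(\beta_n)$ differ by at least $(2-o(1))\delta$. Step 3 of the previous proof then rules out uniform consistency. ■

### 4.3 Proofs of auxiliary results

**Proof of Lemma 1** – Let $N(p):=\sum_i\mathbb 1\{U_i\le p\}$. If $Y(y)>y+\delta$, then $N(e^{-y-\delta})>k$. This count has mean $ke^{-\delta}\le k-k\delta/2$ and variance at most $Kk$. If $Y(y)<y-\delta$, then $N(e^{-y+\delta})\le k$. This count has mean $ke^\delta\ge k+k\delta$ and variance at most $eKk$. Chebyshev's inequality gives the bound $(4+e)K/(k\delta^2)$. ■

**Proof of Lemma 3** – (i) For $0\le j\le J+2$ and $n$ large, $y_j-y_{j+1}=y_j(1-e^{-w})$ lies in $[1/2,1]$. Hence $\ln k_j=\ell-y_j\ge j/2$. For $j\ge j_0$, it follows that $b_{j+1}/b_j\le(1+1/j_0)^2e^{-1/4}\le0.8$ and $wb_j\le j^2e^{-j/4}$.

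(ii) By the definition of $h_n$,
$$b_j=j^2(\ell/h_n)\,A_n\,e^{(y_j-h_n)/2}.$$
If $j\ge j_0$ and $y_j\ge h_n$, then $b_j\ge j_0^2A_n\ge3A(h_n-3)\ge3A(y_{j+3})$, by (1). Therefore $y_{j_1}<h_n$.

Let $j$ be the first index such that $y_j\le h_n-5\ln m_n$. Since $m_n\ge2\ln h_n$ and $m_n=o(\ell)$, one has $j_0<j\le J$. By (i), $j\le2(\ell-y_j)\le3m_n$. Hence
$$b_j\le18\,m_n^{-1/2}A_n<3A(y_{j+3}),$$
and so $j_1\le j$. It follows that $j_2\le4m_n\le J$ and $y_{j_2+3}\ge h_n-7\ln m_n$. As $h_n\sim\ell$, this gives the bound on $u^*-u_j$. As $\ln m_n\le\ln h_n$, condition (1) gives $A(y_{j_2+3})\sim A_n$. Finally, $b_{j_1}\le4A_n$, $j_1\to\infty$ and $b_{j_2}\le0.8^{\ln m_n}b_{j_1}$.

(iii) Let $\mu_n:=m_n/(2\ell)\le1$. For $\beta\le c/n$ and $n$ large, $\ln d\ge\mu_n$. Thus
$$H_{\theta,0}(d)=\int_0^{\ln d}se^{\theta s}ds\ge\mu_n^2/C.$$
Splitting the integral $L_\theta(d)=\int_0^{\ln d}e^{\theta s}ds$ at $\mu_n$ gives
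$$L_\theta(d)\le C\mu_n+H_{\theta,0}(d)/\mu_n\le CH_{\theta,0}(d)/\mu_n.$$
The result follows from $\nu_n/\mu_n=16\ln(m_n)/m_n\to0$. ■

**Proof of Lemma 4** – For $l=i,i+1$, let $\Phi_l:=f(u_l)-f(u_{l+1})$ and $G_l:=g(u_l)-g(u_{l+1})$. By (5), $\Phi_l\ge w\bar a/C$. If $c_0$ is small enough, it follows that $|\ln(G_l/\Phi_l)|\le C\epsilon w$.

On the one hand, $\ln(G_i/G_{i+1})=w\vartheta$. On the other hand, **(V)** gives
$$|\ln f'(u+w)-\ln f'(u)-w\theta|\le wA(y_{i+2})\quad\text{for }u\ge u_{i+2}.$$
Integrating the corresponding bounds on $f'(u+w)$ over $[u_{i+2},u_{i+1}]$ yields $|\ln(\Phi_i/\Phi_{i+1})-w\theta|\le wA(y_{i+2})$. This proves the first inequality.

By Cauchy's mean-value theorem, $G_i/\Phi_i=(g'/f')(u)$ for some $u\in(u_{i+1},u_i)$. On this interval, of length $w$, the derivative of $\ln(g'/f')$ is bounded by $2A(y_{i+2})+C\epsilon$. The second inequality follows. ■
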